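\documentclass[11pt,reqno]{amsart}
\usepackage[square]{natbib}
\usepackage{fullpage,times,amssymb,amsmath,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\idm}{\mathbf{I}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\artanh}{artanh}

\title{Nonlinear Acceleration of Noisy Iterations Is Adaptively Minimax Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Regularized nonlinear acceleration estimates the limit of an iterative method by a data-driven affine combination of its iterates. When the iterates are noisy, the known bounds on its error carry a factor equal to the condition number and come with no matching lower bound. We prove an oracle inequality with an absolute constant, valid for every number of iterates, condition number and noise level. It implies that in high dimension the unmodified algorithm, regularized at the noise level, is within a constant factor of the minimax risk over all estimators. This holds simultaneously over condition numbers, initial distances above the noise floor and a large family of spectra, a property that no fixed choice of weights has. We also compute the risk up to constants in the exponent.
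\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the problem
\[
\min_{x\in\reals^d} f(x)
\]
for a smooth and strongly convex function whose gradients are observed with errors. Around the minimizer $x^*$, a fixed-step stochastic gradient method is a perturbed linear recursion
\begin{equation}\label{eq:rec}
\tilde x_{t+1}=x^*+G(\tilde x_t-x^*)+\varepsilon_{t+1},\qquad \tilde x_0=x_0 .
\end{equation}
Here $G$ is symmetric with eigenvalues in $[0,1-\kappa]$, $\kappa$ is the inverse condition number, and $\varepsilon_t$ collects the gradient noise and the Taylor remainder. We ask how accurately $x^*$ can be located from $\tilde x_0,\dots,\tilde x_{k+1}$, and whether this requires knowing $\kappa$.

Regularized nonlinear acceleration (RNA), introduced by \citet{SAB16} as a stable form of the method of \citet{And65}, returns an affine combination $\hat x$ of the iterates. Its only parameter is a regularization weight $\lambda$. Write $D=\|x_0-x^*\|$ and $\bar\lambda=\lambda/D^2$, and let $\tau$ be the size of the noise divided by $D$. \citet[Theorem~3.5 and Proposition~5.2]{SAB17} analyzed RNA under \eqref{eq:rec}, and their stochastic bound reads
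\begin{equation}\label{eq:old}
\frac{\E\|\hat x-x^*\|}{D}\le S_\kappa(k,\bar\lambda)\sqrt{\frac1{\kappa^2}+\frac{O(\tau^2(1+\tau)^2)}{\bar\lambda^3}}+O\Bigg(\sqrt{\tau^2+\frac{\tau^2(1+\tau^2)}{\bar\lambda}}\Bigg).
\end{equation}
In it, $S_\kappa$ is the value of a regularized Chebyshev problem and the hidden constants depend on $k$. For $\bar\lambda=\tau^s$ with $0<s<2/3$ and $\tau\to0$, they deduce the rate $\kappa^{-1}\big(\frac{1-\sqrt\kappa}{1+\sqrt\kappa}\big)^k$.

\citet[Theorem~3.2]{SOAB18} later bounded the residual of $\hat x$ directly, and widened the range to $0<s<2$ for nonlinear perturbations; see also \citep{BSA18,AST21}. \citet{BTA20} gave explicit upper bounds for a constrained Chebyshev problem. These results control the residual, and converting them to a distance again costs $1/\kappa$. They do not say whether RNA is close to the best possible at a positive noise level.

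Lower bounds without noise go back to \citet{Nem92}. With noise, the closest work is that of \citet{SL26}, who determine the minimax objective gap of \emph{convex} averages of stochastic gradient iterates on convex quadratics. On their class of problems, weights computed from the trajectory do no better than fixed weights tuned to the class. Extrapolation uses weights of both signs, and its purpose is to avoid such tuning.

Our main result, Theorem~\ref{thm:oracle}, replaces \eqref{eq:old} by an oracle inequality. It compares RNA with every polynomial on the instance at hand, with an absolute constant in place of $1/\kappa$, and it allows $\lambda$ to be as small as the squared noise level. Theorem~\ref{thm:minimax} deduces that one run of RNA is minimax optimal, up to an absolute constant, on a whole family of classes at once. In contrast, at small noise any fixed weights lose a factor exponential in $k$ on one of these classes. When only $\kappa$ is specified, the optimal relative error is
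\[
\exp\Big(-\Theta\big(k\kappa+\sqrt{k\kappa\min\{k,\log(1/\phi)\}}\,\big)\Big)+\phi
\]
up to constant factors, where $\phi\le1$ is the relative noise floor. The lower bounds need $d\ge16(k+1)$ and concern the post-processing of one trajectory, not methods that move the query points. We have not optimized the constants.

Section~2 recalls the algorithm and Section~3 proves the oracle inequality for arbitrary perturbations. Section~4 describes the stochastic model, Section~5 proves optimality, and Section~6 makes the rates explicit.

\section{Regularized Nonlinear Acceleration of Perturbed Iterates}

Throughout, $k\ge1$, $0<\kappa\le1/2$, and
\[
n=k+1,\qquad \rho=1-\kappa,\qquad I_\kappa=[1-2\kappa,\,1-\kappa],\qquad A=\idm-G,\qquad e_0=x_0-x^* .
\]
The points $x_0,x^*$ and the symmetric matrix $0\preceq G\preceq\rho\idm$ are deterministic, and $D>0$ is any upper bound on $\|e_0\|$. For the gradient method with step $1/L$ we have $A=\nabla^2f(x^*)/L$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm. We study the following algorithm without any modification.

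\begin{algorithm}[H]
\caption{Regularized Nonlinear Acceleration \citep{SAB16}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Points $\tilde x_0,\dots,\tilde x_{k+1}$ and a number $\lambda>0$.
\STATE Form the matrix $\tilde R$ with columns $\tilde x_{t+1}-\tilde x_t$, $t=0,\dots,k$.
\STATE Let $\tilde c$ minimize $\|\tilde Rc\|^2+\lambda\|c\|^2$ subject to $\ones^Tc=1$.
\ENSURE $\hat x=\sum_{i=0}^k\tilde c_i\tilde x_i$.
\end{algorithmic}
\end{algorithm}

Let $\cP_m$ be the space of real polynomials of degree at most $m$. We identify $p(z)=\sum_ip_iz^i$ with its coefficient vector, whose $\ell_2$ and $\ell_1$ norms are $\|p\|$ and $\|p\|_1$. For a compact set $S$ we write $\|p\|_S=\max_S|p|$. The noise enters through the difference quotient
\[
\Delta_gp(z)=\frac{p(z)-p(g)}{z-g},\qquad\text{with coefficients}\qquad(\Delta_gp)_t=\sum_{i>t}p_i\,g^{i-1-t}.
\]
Indeed, for $p\in\cP_n$ with $p(1)=1$, unrolling \eqref{eq:rec} gives
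\begin{equation}\label{eq:unroll}
\sum_{i=0}^np_i\tilde x_i-x^*=p(G)e_0+\sum_{t=0}^{k}\Big(\sum_{i>t}p_iG^{i-1-t}\Big)\varepsilon_{t+1}.
\end{equation}
The operator $\Delta_0$ is a shift, and $\Delta_g=\Delta_0(\idm-g\Delta_0)^{-1}$. For $0\le g<1$ it follows that
\begin{equation}\label{eq:resolvent}
\|\Delta_gp\|\le\frac{\|p\|}{1-g},\qquad \Delta_g=\Delta_\rho-(\rho-g)\Delta_g\Delta_\rho .
\end{equation}

Let $R$ be the matrix $\tilde R$ obtained when all $\varepsilon_t$ vanish, so that $Rc=-A\,c(G)e_0$ for $c\in\cP_k$. We measure the perturbation by
\[
\zeta=\max\Big\{\|\cN\|,\ \tfrac12\|\tilde R-R\|\Big\},\qquad\text{where }\cN=[\varepsilon_1,\dots,\varepsilon_n].
\]

\section{An Oracle Inequality for Regularized Nonlinear Acceleration}

The perturbations in this section may be deterministic or random, biased, and dependent on the iterates. We only assume that
\begin{equation}\label{eq:lambda}
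\E[\zeta^2]\le\lambda .
\end{equation}
Define a Euclidean norm on $\cP_k$, its constrained minimum, and the \emph{noise floor} by
\[
|c|_\lambda^2=\|Rc\|^2+\lambda\|c\|^2,\qquad V=\min_{c(1)=1}|c|_\lambda,\qquad F=\frac{\sqrt{n\lambda}}{\max\{1,n\kappa\}} .
\]
Uniform weights satisfy $Rc=(G^n-\idm)e_0/n$, hence
\begin{equation}\label{eq:uniform}
nV\le D+\sqrt{n\lambda}.
\end{equation}

The proof has three parts. We bound the residual of $\hat x$ by $V$, we show that $\hat x$ stays bounded however small $\kappa$ is, and we show that $V$ contains a factor $\kappa$. The first part is a variant of the argument of \citet{SOAB18}. Set $s=\zeta/\sqrt\lambda$ and $K=1+2s$, and note that $\E[s]\le1$ and $\E[s^2]\le1$.

\begin{proposition}[Residual]\label{prop:res}
For every realization of the perturbations,
\[
\sqrt\lambda\,\|\tilde c\|\le KV,\qquad |\tilde c|_\lambda\le K^2V,\qquad \|A(\hat x-x^*)\|\le(1+s)KV .
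\]
In particular, $\E\|A(\hat x-x^*)\|\le6V$.
\end{proposition}

\begin{proof}
The vectors $(Rc,\sqrt\lambda c)$ and $(\tilde Rc,\sqrt\lambda c)$ differ by at most $2s\sqrt\lambda\|c\|$, so each has norm at most $K$ times that of the other. Since $\tilde c$ minimizes the second norm, $\|(\tilde R\tilde c,\sqrt\lambda\tilde c)\|\le KV$. This gives the first two bounds. By \eqref{eq:rec} we have $A(\hat x-x^*)=\cN\tilde c-\tilde R\tilde c$, which gives the third. Finally, $\E[(1+s)(1+2s)]\le6$.
\end{proof}

Without noise or regularization, $\hat x$ is a minimal residual iterate, whose error is known to be at most $D$ \citep{FS12}. The next proposition is a robust counterpart. It rests on a classical fact about Volterra operators \citep{GK70}: the symmetric and antisymmetric parts of a nilpotent matrix have the same Frobenius norm.

\begin{proposition}[Stability]\label{prop:stab}
We have $\E\|\hat x-x^*\|\le21D+11F$.
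\end{proposition}

\begin{proof}
If $n\kappa\ge1$, Proposition~\ref{prop:res} and \eqref{eq:uniform} give $\E\|\hat x-x^*\|\le6V/\kappa\le6D+6F$. It therefore suffices to prove the bound $21D+11\sqrt{n\lambda}$.

Let $J$ be the $n\times n$ matrix given by $(Jc)_t=\sum_{i>t}c_i$. It is nilpotent, with $\|J\|_F\le n/\sqrt2$ and $\|J-J^T\|_F\le n$. Summation by parts gives
\[
\hat x-x_0=\tilde RJ\tilde c,\qquad RJc=c(G)e_0-c(1)e_0\quad\text{for all }c\in\cP_k .
\]
Hence, for $c,c'\in\cP_k$,
\[
(Rc')^TRJc=-e_0^Tc'(G)A\,c(G)e_0-c(1)\,e_0^TRc' .
\]
The first term on the right is symmetric in $c$ and $c'$. With $H=R^TR+\lambda\idm$, this shows that
\[
HJ-J^TH=\ones e_0^TR-R^Te_0\ones^T+\lambda(J-J^T).
\]
Put $M=H^{1/2}JH^{-1/2}$, $u=H^{-1/2}\ones$ and $v=H^{-1/2}R^Te_0$. Then $\|u\|=1/V$, $\|v\|\le D$, and
\[
M-M^T=uv^T-vu^T+\lambda H^{-1/2}(J-J^T)H^{-1/2}.
\]
As $H\succeq\lambda\idm$, we get $\|M-M^T\|_F\le\sqrt2\,D/V+n$. The matrix $M$ is nilpotent, so $\operatorname{Tr}M^2=0$ and $\|M-M^T\|_F^2=2\|M\|_F^2$. Thus
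\[
|Jc|_\lambda\le\Big(\frac DV+\frac n{\sqrt2}\Big)|c|_\lambda\qquad\text{for all }c .
\]
By Proposition~\ref{prop:res},
\[
\|\hat x-x_0\|\le|J\tilde c|_\lambda+2\zeta\|J\tilde c\|\le K^2D+(K^2+2sK)\frac{nV}{\sqrt2}.
\]
Since $\E[K^2]\le9$ and $\E[2sK]\le6$, inequality \eqref{eq:uniform} yields $\E\|\hat x-x^*\|\le10D+\frac{15}{\sqrt2}(D+\sqrt{n\lambda})$, and $15/\sqrt2<11$.
\end{proof}

We now define the quantity with which RNA competes. For $p\in\cP_n$ with $p(1)=1$, let
\begin{equation}\label{eq:B}
\cB(p)=\underbrace{\|p(G)e_0\|}_{\textbf{Noiseless error}}+\underbrace{D\,\|p\|_{I_\kappa}}_{\textbf{Slow modes}}+\underbrace{\sqrt\lambda\,\|\Delta_\rho p\|}_{\textbf{Noise}} .
\end{equation}
By \eqref{eq:unroll}, the first term is the error of the weights $p$ without noise, and $\|\Delta_\rho p\|$ is the factor by which they amplify noise in a direction with eigenvalue $\rho$.

The next proposition turns a polynomial with a small \emph{error} into one whose \emph{residual} is smaller by a factor of order $\kappa$. A single difference quotient $\Delta_gp$ almost does this, but it can be large at eigenvalues near $g$. We show that a mixture over $g\in I_\kappa$ works, by dualizing a weak-type inequality. This device comes from the theory of analytic capacity \citep{DO82}.

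\begin{proposition}[Acceleration]\label{prop:acc}
If $p\in\cP_n$ satisfies $p(1)=1$ and $\delta:=\|p\|_{I_\kappa}<1$, then
\[
V\le\frac{8\kappa}{1-\delta}\,\cB(p).
\]
\end{proposition}

\begin{proof}
For $g\in I_\kappa$ let $h_g=(1-g)\Delta_gp\in\cP_k$. Then $h_g(1)=1-p(g)$, and \eqref{eq:resolvent} gives
\[
\|h_g\|\le\big((1-g)+(\rho-g)\big)\|\Delta_\rho p\|\le3\kappa\|\Delta_\rho p\| .
\]
Let $h$ minimize $\|Rh\|$ over the convex hull of $\{h_g:g\in I_\kappa\}$, which is compact, and let $r=\|Rh\|$. Then $h(1)\ge1-\delta$ and $\|h\|\le3\kappa\|\Delta_\rho p\|$. Since $V\le(r+\sqrt\lambda\|h\|)/h(1)$, it remains to prove that
\begin{equation}\label{eq:claim}
r\le8\kappa\big(\|p(G)e_0\|+D\delta\big).
\end{equation}

Assume $r>0$ and put $v=Rh/r$. The optimality of $h$ implies $v^TRh_g\ge r$ for every $g\in I_\kappa$. Take an orthonormal eigenbasis of $G$ with eigenvalues $g_j$, and let $w_j$ be the product of the $j$th coordinates of $v$ and $e_0$. By the Cauchy--Schwarz inequality,
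\[
\sum_j|w_j|\le D,\qquad\sum_j|w_j\,p(g_j)|\le\|p(G)e_0\| .
\]
Change variables to $y=1/(1-g)$ and $y_j=1/(1-g_j)$. If $g\in I_\kappa$ is not an eigenvalue, then
\[
r\le v^TRh_g=-\sum_jw_j(1-g_j)(1-g)\frac{p(g_j)-p(g)}{g_j-g}=\sum_jw_j\frac{p(g_j)-p(g)}{y-y_j}.
\]
The last expression is affine in the number $p(g)\in[-\delta,\delta]$. It is therefore at most the larger of
\[
\Phi_\pm(y)=\sum_j\frac{w_j\,(p(g_j)\pm\delta)}{y-y_j}.
\]
So the sets $\{\Phi_+\ge r\}$ and $\{\Phi_-\ge r\}$ cover $[1/(2\kappa),1/\kappa]$, up to finitely many points. Proposition~\ref{prop:boole} bounds their measures and gives
\[
\frac1{2\kappa}\le\frac2r\sum_j|w_j|\big(|p(g_j)+\delta|+|p(g_j)-\delta|\big)\le\frac4r\big(\|p(G)e_0\|+D\delta\big).
\]
This is \eqref{eq:claim}.
\end{proof}

The three propositions combine into our main result.

\begin{theorem}\label{thm:oracle}
Apply Algorithm~\ref{alg} to the sequence \eqref{eq:rec} with $\lambda\ge\E[\zeta^2]$. Then
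\begin{equation}\label{eq:oracle}
\E\|\hat x-x^*\|\le96\min_{p\in\cP_{k+1},\ p(1)=1}\Big\{\|p(G)e_0\|+D\|p\|_{I_\kappa}+\sqrt\lambda\,\|\Delta_\rho p\|\Big\}+11F,
\end{equation}
and the term $11F$ can be omitted when $F\le D$. Moreover, every such $p$ with $\|p\|_{I_\kappa}\le1/2$ satisfies
\begin{equation}\label{eq:oracle-res}
\E\|A(\hat x-x^*)\|\le96\,\kappa\,\cB(p).
\end{equation}
\end{theorem}

\begin{proof}
Fix $p$. If $\|p\|_{I_\kappa}\le1/2$, Propositions~\ref{prop:res} and~\ref{prop:acc} give \eqref{eq:oracle-res}. Since $A\succeq\kappa\idm$, this implies $\E\|\hat x-x^*\|\le96\,\cB(p)$. Otherwise $D\le2\cB(p)$, and Proposition~\ref{prop:stab} gives the bound $42\,\cB(p)+11F$. This is at most $64\,\cB(p)$ when $F\le D$.
\end{proof}

The slow-mode term in \eqref{eq:B} cannot be dropped without bringing back a factor of order $1/\kappa$. Take $k=1$, no noise, $A=\operatorname{diag}(\kappa,1)$ and $e_0=(1,\kappa^2)$. The affine combinations of the first two iterates are the points $x^*+(\idm-\alpha A)e_0$, and $\alpha=1/\kappa$ has error at most $\kappa$. As $\lambda\to0$, the algorithm selects $\alpha=(1+\kappa)/(2\kappa)$, whose error is at least $1/4$.

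\section{Biased and Noisy Updates}

We now bound $\zeta$ in a stochastic model. Suppose that $\varepsilon_t=b_t+\xi_t$, where $(\xi_t)$ is adapted to a filtration $(\mathcal F_t)$ and
\begin{equation}\label{eq:model}
\frac1n\sum_{t=1}^n\E\|b_t\|^2\le\nu^2,\qquad
\E\big[e^{u^T\xi_t}\mid\mathcal F_{t-1}\big]\le\exp\Big(\frac{\sigma^2\|u\|^2}{2d}\Big)\quad\text{for all }u\in\reals^d .
\end{equation}
Independent centered Gaussian vectors $\xi_t$ with covariance at most $(\sigma^2/d)\idm$ are an example. Nothing else is assumed about $b_t$, which may contain a Taylor remainder, a bias, or heavy-tailed and correlated noise. In particular, the moment assumptions of \citet{SAB17} are covered by taking $\xi_t=0$. We assume $\nu+\sigma>0$ and define the \emph{noise level}
\[
\eta=\sqrt n\,\nu+7\sigma\sqrt{1+n/d}.
\]

\begin{proposition}\label{prop:noise}
Under \eqref{eq:model} we have $\E[\zeta^2]\le\eta^2$, so Theorem~\ref{thm:oracle} applies with $\lambda=\eta^2$.
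\end{proposition}

\begin{proof}
The matrix $\frac12(\tilde R-R)$ is a linear function $\mathcal T(\cN)$ of the noise. Column $t$ of $\tilde R-R$ equals $\varepsilon_{t+1}-A\sum_{i=1}^tG^{t-i}\varepsilon_i$. In an eigenbasis of $G$, each row of $\cN$ is thus convolved with a kernel of $\ell_1$ norm at most $1+(1-g)\sum_{j\ge0}g^j=2$, where $g$ is the eigenvalue. Hence $\mathcal T$ is a contraction in Frobenius norm.

Since $\zeta$ is a norm of $\cN$, Minkowski's inequality lets us treat $b_t$ and $\xi_t$ separately. If $\varepsilon_t=b_t$, then $\zeta\le\|\cN\|_F$ and $\E[\zeta^2]\le n\nu^2$.

Now let $\varepsilon_t=\xi_t$ and $\sigma>0$. For fixed unit vectors $u,v$, each of $u^T\cN v$ and $u^T\mathcal T(\cN)v$ has the form $Z=\operatorname{Tr}(W^T\cN)$ with $W$ deterministic and $\|W\|_F\le1$. Successive conditioning gives $\E e^{aZ}\le e^{a^2\sigma^2/(2d)}$ for all real $a$. Averaging over a centered Gaussian $a$ of variance $d/(2\sigma^2)$ gives $\E e^{dZ^2/(4\sigma^2)}\le\sqrt2$. Let $u$ and $v$ range over $\frac14$-nets of the unit spheres, of sizes at most $9^d$ and $9^n$. Then $\zeta\le2\max|Z|$ \citep[Chapter~4]{Ver18}, and Jensen's inequality yields
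\[
\E[\zeta^2]\le\frac{16\sigma^2}d\log\big(2\sqrt2\cdot9^{d+n}\big)\le49\sigma^2(1+n/d).\qedhere
\]
\end{proof}

\section{Optimality when Accelerating Stochastic Algorithms}

Let $S$ be a closed set with $I_\kappa\subset S\subset[0,\rho]$. The choice $S=[0,\rho]$ gives the usual class of problems, and smaller sets describe spectra with gaps, clusters or outliers. Let $\mathcal C(S,D)$ be the class of all recursions \eqref{eq:rec} in $\reals^d$ such that the eigenvalues of $G$ lie in $S$, $\|e_0\|\le D$, and the noise satisfies \eqref{eq:model}. An \emph{estimator} is any measurable function $\psi$ of $\tilde x_0,\dots,\tilde x_n$ with values in $\reals^d$. It may depend on $S$, $D$, $\nu$ and $\sigma$. We will show that the minimax risk is of order
\begin{equation}\label{eq:Omega}
\Omega_S(D,\eta)=\min_{p\in\cP_n,\ p(1)=1}\ D\|p\|_S+\eta\|\Delta_\rho p\| .
\end{equation}

The lower bound combines two known ideas. As in \citep{SL26}, duality produces one instance that is hard for all weights, and the noise is spread over many coordinates. As in noiseless complexity theory \citep{Nem92}, orthogonal invariance shows that leaving the span of the iterates does not help.

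\begin{proposition}\label{prop:lower}
Let $N$ be a norm on $\reals^n$, let $m=d-n-2\ge1$, and let
\[
\omega=\min_{p\in\cP_n,\ p(1)=1}D\|p\|_S+N(\Delta_\rho p).
\]
There is $\beta\in\reals^n$, with $|\beta^Tq|\le N(q)$ for all $q$, that has the following property. Let $Y\in\reals^{m\times n}$ and $\gamma\in[0,1]$ be random, with $\|Yq\|\ge\gamma|\beta^Tq|$ for all $q$. Then for every estimator $\psi$ there is a recursion with eigenvalues in $S$, $\|e_0\|\le D$ and noise matrix $\cN=U\binom0Y$, where $U$ is a fixed orthogonal matrix, on which
\[
\E\|\psi-x^*\|\ge\omega\,\E[\gamma]/\sqrt2 .
\]
\end{proposition}

\begin{proof}
By homogeneity, $\omega\,p(1)\le D\|p\|_S+N(\Delta_\rho p)$ on $\cP_n$. The right side is the support function of the sum of two compact convex sets of functionals. The first is the convex hull of the maps $p\mapsto\pm Dp(g)$ with $g\in S$. The second consists of the maps $p\mapsto\beta^T\Delta_\rho p$ with $\beta$ in the dual unit ball of $N$. So $p\mapsto\omega\,p(1)$ belongs to this sum. By Carath\'eodory's theorem, there are points $g_j\in S$, reals $w_j$ with $\sum_j|w_j|\le1$, and such a $\beta$, for which
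\begin{equation}\label{eq:dual}
\omega\,p(1)=D\sum_{j=1}^{n+2}w_j\,p(g_j)+\beta^T\Delta_\rho p\qquad\text{for all }p\in\cP_n .
\end{equation}
Take $x_0=0$, $\cN=\binom0Y$, and
\[
G=\operatorname{diag}(g_1,\dots,g_{n+2},\rho,\dots,\rho),\qquad e_0=D\big(\sqrt{|w_1|},\dots,\sqrt{|w_{n+2}|},0,\dots,0\big).
\]
The Cauchy--Schwarz inequality gives $\|p(G)e_0\|\ge D|\sum_jw_jp(g_j)|$. If $p(1)=1$, then \eqref{eq:unroll} and \eqref{eq:dual} show that
\[
\Big\|\sum_ip_i\tilde x_i-x^*\Big\|^2=\|p(G)e_0\|^2+\|Y\Delta_\rho p\|^2\ge\gamma^2\omega^2/2 .
\]
As $x_0=0$, the affine hull of the iterates is their linear span $\mathcal L$. Hence $\operatorname{dist}(x^*,\mathcal L)\ge\gamma\omega/\sqrt2$.

Let $X=[\tilde x_0,\dots,\tilde x_n]$. For orthogonal $U$, the recursion with matrix $UGU^T$, fixed point $Ux^*$ and noise $U\cN$ has trajectory $UX$. Draw $U$ from the Haar measure, independently of $Y$. Let $Q$ act as the identity on $\mathcal L$ and as its negative on $\mathcal L^\perp$. Given $X$, the matrix $UQ$ is also Haar distributed, and $UQX=UX$. Therefore
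\[
\E\|\psi(UX)-Ux^*\|=\E\|\psi(UX)-UQx^*\| .
\]
The sum of the two sides is at least $\E\|x^*-Qx^*\|=2\,\E\operatorname{dist}(x^*,\mathcal L)$. The bound thus holds on average over $U$, and hence for some $U$.
\end{proof}

\begin{theorem}\label{thm:minimax}
Let $d\ge16n$ and run Algorithm~\ref{alg} with $\lambda=\eta^2$. For every $\kappa\in(0,1/2]$, every closed $S$ with $I_\kappa\subset S\subset[0,1-\kappa]$ and every $D\ge F$,
\[
\frac{\Omega_S(D,\eta)}{54}\ \le\ \inf_\psi\sup_{\mathcal C(S,D)}\E\|\psi-x^*\|\ \le\ \sup_{\mathcal C(S,D)}\E\|\hat x-x^*\|\ \le\ 192\,\Omega_S(D,\eta).
\]
The last inequality holds in every dimension, and the first holds for every $D>0$.
\end{theorem}

\begin{proof}
On $\mathcal C(S,D)$ we have $\cB(p)\le2D\|p\|_S+\eta\|\Delta_\rho p\|$. The upper bound follows from Theorem~\ref{thm:oracle} and Proposition~\ref{prop:noise}.

For the lower bound, let $a=\max\{\sqrt n\,\nu,\sigma\}$ and apply Proposition~\ref{prop:lower} with $N=a\|\cdot\|$. Then $\|\beta\|\le a$. Since $\eta\le9a$, we also have $\omega\ge\Omega_S(D,\eta)/9$. Condition \eqref{eq:model} is invariant under orthogonal maps, so it suffices to find an admissible $Y$ with $\E[\gamma]\ge1/4$.

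If $a=\sqrt n\,\nu$, let $Y$ have first row $\beta^T$ and all other rows zero. This satisfies \eqref{eq:model} with $\xi_t=0$, and $\gamma=1$.

If $a=\sigma$, let $Y$ have independent centered Gaussian entries of variance $\sigma^2/d$. This satisfies \eqref{eq:model} with $b_t=0$. For $m\ge n$, the smallest singular value of a standard Gaussian $m\times n$ matrix is at least $\sqrt m-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$ \citep[Theorem~II.13]{DS01}. Here $m\ge7d/8$, $n\le d/16$ and $d\ge32$. Taking $t=\sqrt d/3$ shows that, with probability at least $3/4$, we have $\|Yq\|\ge\sigma\|q\|/3$ for all $q$. Set $\gamma=1/3$ on this event and $\gamma=0$ otherwise.
\end{proof}

The excluded range $D<F$ is degenerate. The identity $1=p(\rho)+\kappa\,\Delta_\rho p(1)$ gives $1\le\|p\|_S+\kappa\sqrt n\|\Delta_\rho p\|$, so $\Omega_S(D,\eta)\ge\min\{D,F\}$. For $D<F$, returning $x_0$ is therefore optimal up to a constant.

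Algorithm~\ref{alg} uses none of $\kappa$, $S$ and $D$, and this adaptivity requires weights that depend on the data. To see this, cover $[0,1-n^{-2}]$ by finitely many intervals $S=I_\kappa$. By \eqref{eq:cheb} below, any fixed $p\in\cP_n$ with $p(1)=1$ has $\|p\|_S\ge1/5$ on one of them. Its worst-case error on that class is at least $D/5$. On the other hand, as $\eta\to0$, each $\Omega_S(D,\eta)$ tends to $D/T_n(3)\le2D\,5^{-n}$, where $T_n$ is the Chebyshev polynomial. For small $\eta$, the error of RNA is thus at most $400D\,5^{-n}$ on all these classes at once.

Two further consequences hold when $\Omega_S(D,\eta)\le D/2$, because \eqref{eq:oracle-res} then applies to the minimizer of \eqref{eq:Omega}. Both use the inequalities
\[
\kappa^\alpha\|e\|\le\|A^\alpha e\|\le\kappa^{\alpha-1}\|Ae\|,\qquad 0\le\alpha\le1 .
\]
First, Theorem~\ref{thm:minimax} holds for the loss $\|A^\alpha(\,\cdot-x^*)\|$, with both bounds multiplied by $\kappa^\alpha$. For quadratic $f$, this covers the gradient norm and the square root of the objective gap. Second, $\eta$ need not be known if $f$ is quadratic and can be evaluated. Following \citet{SAB17}, run the algorithm over a fixed grid of values of $\lambda$ and keep the output with the smallest objective, that is, the smallest $\|A^{1/2}(\hat x-x^*)\|$. If the grid meets $[\eta^2,4\eta^2]$, the expected error of this output is at most $384\,\Omega_S(D,\eta)$.

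\section{Explicit Rates of Convergence}

We now evaluate \eqref{eq:Omega} for $S=[0,\rho]$, with $\lambda=\eta^2$. In this section $c$ and $C$ denote positive absolute constants. Assume $F\le D$ and put
\begin{equation}\label{eq:Gamma}
\theta=n\kappa,\qquad\phi=F/D,\qquad\ell=\log(1/\phi),\qquad\Gamma=\theta+\sqrt{\theta\min\{n,\ell\}} .
\end{equation}
Let $P_{m,\kappa}$ be the multiple of $T_m(2z/(1-\kappa)-1)$ that equals one at $z=1$. It has the smallest maximum modulus on $[0,1-\kappa]$ among all $p\in\cP_m$ with $p(1)=1$, and
\begin{equation}\label{eq:cheb}
\|P_{m,\kappa}\|_{[0,1-\kappa]}=\frac1{\cosh(2m\artanh\sqrt\kappa)},\qquad
\|P_{m,\kappa}\|_1\le10^m\|P_{m,\kappa}\|_{[0,1-\kappa]} .
\end{equation}
The second bound holds because the roots are positive, so that $\|P_{m,\kappa}\|_1=|P_{m,\kappa}(-1)|$, and because $T_m(5)\le10^m$.

For the lower estimate we apply the three circles theorem on a small ellipse, as is done for polynomials with bounded coefficients in \citep{BEK99}.

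\begin{proposition}\label{prop:rate}
Let $\Omega=\Omega_{[0,\rho]}(D,\eta)$. Let $\Omega'$ be the same minimum with $\|\Delta_\rho p\|$ replaced by $\|\Delta_\rho p\|_1/\sqrt n$. Then
\[
cD\big(e^{-C\Gamma}+\phi\big)\le\Omega'\le\Omega\le CD\big(e^{-c\Gamma}+\phi\big).
\]
\end{proposition}

\begin{proof}
The middle inequality is Cauchy--Schwarz. By scaling we take $D=1$, so that $\eta=\phi\max\{1,\theta\}/\sqrt n$.

\emph{Upper bound.} Let $M=\min\{n,\ell\}$, and suppose first that $M\le20\max\{1,\theta\}$. If $\theta\le1$, then $\Gamma\le6$ and $p=1$ gives $\Omega\le1$. If $\theta>1$, then $\Gamma\le6\theta$, and we let $p$ be the average of the $z^i$ over $n/2\le i\le n$. It satisfies $\|p\|_{[0,\rho]}\le e^{-\theta/2}$, and \eqref{eq:resolvent} gives $\eta\|\Delta_\rho p\|\le\eta\sqrt{2/n}/\kappa=\sqrt2\,\phi$.

Suppose now that $M>20\max\{1,\theta\}$. Set
\[
m=\lfloor M/5\rfloor\ge M/10,\qquad j=\lfloor n/m\rfloor\ge n/(2m),\qquad\kappa'=j\kappa/2 .
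\]
Then $j\kappa\le\theta/m\le1/2$, so $\rho^j\le e^{-j\kappa}\le1-\kappa'$. By \eqref{eq:cheb}, the polynomial $p(z)=P_{m,\kappa'}(z^j)\in\cP_n$ satisfies
\[
\|p\|_{[0,\rho]}\le2e^{-2m\sqrt{\kappa'}}\le2e^{-\sqrt{M\theta/10}},\qquad\|p\|_1\le10^m\le e^{\ell/2}.
\]
For $i\le n$ we have $\|\Delta_\rho z^i\|^2\le\min\{n,1/\kappa\}=n/\max\{1,\theta\}$. Hence
\[
\eta\|\Delta_\rho p\|\le\phi\sqrt{\max\{1,\theta\}}\,e^{\ell/2}\le\sqrt\ell\,e^{-\ell/2}\le e^{-\ell/4}.
\]
Since $\Gamma\le2\sqrt{M\theta}\le2\ell$, the upper bound follows.

\emph{Lower bound.} Let $p$ attain $\Omega'$ and let $q=\Delta_\rho p$. Then
\begin{equation}\label{eq:pq}
p(z)=p(\rho)+(z-\rho)q(z),\qquad\|p\|_{[0,\rho]}\le\Omega',\qquad\|q\|_1\le\frac{n\,\Omega'}{\phi\max\{1,\theta\}} .
\end{equation}
Taking $z=1$ gives $1\le\Omega'(1+1/\phi)$, so $\Omega'\ge\phi/2$. Also, by \eqref{eq:cheb},
\begin{equation}\label{eq:low1}
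\log(1/\Omega')\le2n\artanh\sqrt\kappa\le3\sqrt{\theta n}.
\end{equation}
Let $y=4\theta+\ell+1$. We claim that
\begin{equation}\label{eq:low2}
\log(1/\Omega')\le10\sqrt{\theta y}.
\end{equation}
For $y>n/2$ this follows from \eqref{eq:low1}. For $y\le n/2$, define
\[
z(w)=\rho+\frac y{4n}\Big(w+\frac1w-2\Big),\qquad\Psi(w)=\frac{p(z(w))}{\Omega'},\qquad w\in\mathbb C\setminus\{0\}.
\]
If $|w|=1$, then $z(w)\in[\rho-y/n,\rho]\subset[0,\rho]$, so $|\Psi(w)|\le1$. If $|w|=e$, then $|z(w)-\rho|\le2y/n$, and \eqref{eq:pq} gives
\[
|\Psi(w)|\le1+2y\,e^\ell(1+2y/n)^n\le e^{5y}.
\]
We have $z(e^t)=1$ for the number $t>0$ given by $\sinh^2(t/2)=\theta/y$, and $t\le2\sqrt{\theta/y}\le1$. Hadamard's three circles theorem yields $1/\Omega'=\Psi(e^t)\le e^{5yt}$, which is \eqref{eq:low2}. Combining \eqref{eq:low1} and \eqref{eq:low2},
\[
\log(1/\Omega')\le10\sqrt{\theta\min\{n,y\}}\le10\big(2\theta+\sqrt\theta+\sqrt{\theta\min\{n,\ell\}}\big)\le25\Gamma+5.\qedhere
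\]
\end{proof}

With Theorem~\ref{thm:minimax}, this gives the rate announced in the introduction. For unbiased noise ($\nu=0$) and $n\le d$, the floor satisfies $F\le10\sigma/(\kappa\sqrt n)$, which is the order attained by iterate averaging \citep{PJ92}. The same formula also gives the rate under the exact assumptions of \eqref{eq:old}, where the noise may be arbitrarily dependent over time. In that model we obtain optimality only up to the constant in the exponent.

\begin{corollary}\label{cor:source}
Suppose only that each $\varepsilon_t$ has a mean of norm at most $\nu_0$ and a covariance at most $(\sigma_0^2/d)\idm$. Let $\tau=(\nu_0+\sigma_0)/D>0$, assume that $\phi=\tau\min\{n,1/\kappa\}$ is at most one, and define $\Gamma$ by \eqref{eq:Gamma}. Then Algorithm~\ref{alg} with $\lambda=n(\nu_0+\sigma_0)^2$ satisfies
\[
\E\|\hat x-x^*\|\le CD\big(e^{-c\Gamma}+\phi\big).
\]
If $d\ge16n$, every estimator has worst-case error at least $cD(e^{-C\Gamma}+\phi)$ under these assumptions.
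\end{corollary}

\begin{proof}
Condition \eqref{eq:model} holds with $\nu=\tau D$ and $\sigma=0$. Then $\eta^2=\lambda$ and $F=\phi D$, so the upper bound follows from Theorem~\ref{thm:minimax} and Proposition~\ref{prop:rate}.

For the lower bound, apply Proposition~\ref{prop:lower} with $S=[0,\rho]$ and $N=\tau D\|\cdot\|_1$. Then $\omega=\Omega'$ and $|\beta_t|\le\nu_0+\sigma_0$. Let $Y=v\beta^T/2$. If $\nu_0\ge\sigma_0$, take for $v$ a fixed unit vector. Otherwise take $v$ uniform on the sphere of radius $\sqrt{m/d}$ in $\reals^m$, which is centered with covariance $\idm/d$. In both cases the moment assumptions hold, and $\gamma=1/3$ is admissible because $m\ge7d/8$. Proposition~\ref{prop:rate} concludes the proof.
\end{proof}

These rates show how much noise acceleration can tolerate. If $\sqrt n\,\eta\le10^{-n}D$, choosing $p=P_{n,\kappa}$ in \eqref{eq:Omega} and using \eqref{eq:cheb} gives
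\[
\E\|\hat x-x^*\|\le C\Big(\frac{1-\sqrt\kappa}{1+\sqrt\kappa}\Big)^{k+1}D .
\]
Conversely, $\Gamma=n\sqrt\kappa\,\big(\sqrt\kappa+\sqrt{\min\{1,\ell/n\}}\big)$. For small $\kappa$ and large $d$, no estimator can therefore guarantee an exponent of order $k\sqrt\kappa$ unless $\phi$ is exponentially small in $k$.

In between, the gain is logarithmic. If $\phi$ is a fixed positive power of $\kappa$ and $\kappa$ is small, RNA halves the error with a number of iterates of order $1/(\kappa\log(1/\kappa))$, whereas the plain iteration needs order $1/\kappa$. With a prefactor $1/\kappa$ in front of $e^{-c\Gamma}$, the bound would require order $\log(1/\kappa)/\kappa$ iterates and would show no gain at all.

\section{Appendix}

\subsection{An auxiliary proposition}

The following inequality comes from an identity of Boole, as used by \citet{Loo46}. We include the proof for completeness.

\begin{proposition}\label{prop:boole}
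Let $\Phi(y)=\sum_ja_j/(y-y_j)$ be a finite sum with real $a_j$ and $y_j$. For every $r>0$, the set $\{y\in\reals:\Phi(y)\ge r\}$ has Lebesgue measure at most $2\sum_j|a_j|/r$.
\end{proposition}

\begin{proof}
We may assume that the $y_j$ are distinct and the $a_j$ nonzero. Suppose first that all $a_j$ are positive. Then $\Phi$ is negative before the first pole, decreases from $+\infty$ to $-\infty$ between consecutive poles, and decreases from $+\infty$ to $0$ after the last one. So $\{\Phi\ge r\}$ is a disjoint union of intervals $(y_j,y_j']$, where the $y_j'$ are the roots of
\[
r\prod_j(y-y_j)-\sum_ja_j\prod_{i\ne j}(y-y_i).
\]
The two leading coefficients give $\sum_j(y_j'-y_j)=\sum_ja_j/r$. If all $a_j$ are negative, replacing $y$ by $-y$ shows that the measure is $\sum_j|a_j|/r$.

In the remaining case, write $\Phi=\Phi_1+\Phi_2$ according to the sign of $a_j$, and let $m_1,m_2$ be the corresponding sums of the $|a_j|$. If $\Phi(y)\ge r$, then $\Phi_i(y)\ge rm_i/(m_1+m_2)$ for $i=1$ or $i=2$. Each of these two sets has measure $(m_1+m_2)/r$.
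\end{proof}

\end{document}
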